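# Locating the artificial phase transition of the clan of descendants in high dimensions and under weak repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect simulation of a repulsive point process is often analyzed through the clan of descendants of a point. Past a critical intensity $\lambda_c$, called the artificial phase transition, this clan has infinite expected size. Earlier work bounds $\lambda_c$ from below. Here it is bounded from both sides, for every integrable repulsive pairwise interaction in dimension $d\ge3$. Let $V$ be the volume blocked by one point. For the hard core gas the bounds give $\lambda_cV=1+\theta_3/2+\theta_4/2+O(\theta_3^2)$ as $d\to\infty$, where $\theta_n$ is the chance that $n-1$ independent uniform points of the unit ball have their sum in the ball. Thus in high dimensions the area argument of Huber, McCall, Rozenfeld and Xu finds the first correction to the branching bound exactly, and misses the second. For the planar Strauss process with blocking probability $\varepsilon\to0$, the transition is at $\lambda_cV=1+\varepsilon\log(1/\varepsilon)+O(\varepsilon\log\log(1/\varepsilon))$.

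## 1 Introduction

Patterns of trees, towns or molecules often contain fewer close pairs than independently scattered points would. A common model begins with a Poisson point process of intensity $\lambda$ and penalizes close pairs. The hard core gas forbids pairs within distance $R$. The Strauss process multiplies the density by $1-\varepsilon$ for each such pair.

Exact draws from these models can be made by dominated coupling from the past [18], or by the algorithm of Ferrari, Fernández and Garcia [10]. Both use a birth death chain, and both can be analyzed by following which proposed births are able to influence which others. The proposals that a given point can influence form its *clan of descendants* (cod). Following [17], the intensity $\lambda_c$ at which the expected size of the cod becomes infinite is called the artificial phase transition.

Let $V$ be the volume that one point blocks, so $V=\pi R^2$ for hard disks. Comparison with a branching process gives $\lambda_cV\ge1$ [10, 16]. Garcia and Marić [11] refined the comparison for a one dimensional loss network. Huber, McCall, Rozenfeld and Xu [17] kept track of the area covered by the cod and obtained $\lambda_cV\ge8\pi/(3\sqrt3+4\pi)\approx1.415$ for hard disks, while their simulations suggest about $1.965$. With $\theta_3$ as in the abstract, their constant equals
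$$\frac1{1-\theta_3/2}.\tag{1}$$
They remark that the argument extends to higher dimensions, where for Euclidean balls it yields the same expression. How much of the distance from the branching bound to the truth does the area term account for, and what makes up the rest?

We show that $\theta_3/2$ is the first term of a series. For every integrable repulsive interaction in dimension $d\ge3$, $\lambda_cV$ equals $1+\frac12(\theta_3+\theta_4+\cdots)$ up to an absolute constant times explicit error terms. For hard spheres as $d\to\infty$, it follows that (1) is correct to first order and falls short by $(1+o(1))\theta_4/2$. To this accuracy, no other repulsive pairwise interaction has a later transition. In the plane the series diverges, and for the weakly repulsive Strauss process we find the logarithm that replaces it.

The closest results concern other models. For the spread-out contact process, Bramson, Durrett and Swindle [5] found the order of the correction to the branching value. Durrett and Perkins [9] found its leading constant for $d\ge2$ through a super-Brownian limit, and van der Hofstad and Sakai [14] obtained an error term for $d>4$ by the lace expansion. Dickson and Heydenreich [8], also by the lace expansion, found the expansion $1+\theta_3+\frac32\theta_4+\cdots$ for high dimensional continuum percolation. The expression of the correction as a sum over random walk loops is therefore familiar, although none of these theorems covers the cod. The proof here uses only moment estimates, is uniform in the interaction, and gives error terms in dimensions two to four as well. It borrows the weighted second moment method of Holley and Liggett [15] and Griffeath [12]. In the plane it also uses the unpredictable paths of Benjamini, Pemantle and Peres [3], in a form modeled on Häggström and Mossel [13].

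All of the results concern the cod. An infinite cod does not by itself make dominated coupling from the past fail, since the cod ignores that a proposal may be blocked by a point known to be present. Other exact samplers are known to be efficient for $\lambda V<2$ [16] and, for hard spheres, $\lambda V<e$ [1].

Section 2 defines the models, and Section 3 builds the chain and the cod. Section 4 states and proves the two theorems. Section 5 applies the first of them to particular interactions, and Section 6 concludes.

## 2 Setting up repulsive pairwise interactions

A *blocking function* is an even measurable $g:\mathbb R^d\to[0,1]$ with $0<V=\int g<\infty$. To obtain the associated point process in a bounded region, draw a Poisson process of intensity $\lambda$ and accept it with probability $\prod_{\{x,x'\}}(1-g(x-x'))$, repeating until acceptance. The hard core gas has $g=\mathbf 1(|x|\le R)$, and the Strauss process has $g=\varepsilon\mathbf 1(|x|\le R)$.

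Dilating space does not change $\lambda V$, so from now on space is scaled to make $V=1$. Then $g$ is a probability density bounded by 1. Let $g_n$ be its $n$-fold convolution, with $g_0$ the unit mass at the origin, and put
$$\theta_n=g_n(0),\qquad \sigma_n=\sup_xg_n(x).$$
The $\sigma_n$ are nonincreasing. If $g$ is radially decreasing or log-concave, then so is $g_n$, and $\sigma_n=\theta_n$.

The sharp Young inequality [2, 6] states that if $\sum_{i=1}^k1/p_i=k-1+1/r$, then
$$\|f_1*\cdots*f_k\|_r\le\big(A_{p_1}\cdots A_{p_k}/A_r\big)^d\prod_i\|f_i\|_{p_i}.$$
Here $A_p^2=p^{1/p}/p'^{1/p'}$, $p'$ is the conjugate exponent, and $A_\infty=1$. Take $p_i=k/(k-1)$, as in [4]. For $k\ge2$ probability densities bounded by $s$ this gives
$$\|f_1*\cdots*f_k\|_\infty\le s\left(\frac{k^{k-2}}{(k-1)^{k-1}}\right)^{d/2}\le s\,(e/k)^{d/2}.\tag{2}$$
In particular $\sum\sigma_n<\infty$ when $d\ge3$.

## 3 Birth death chains and their clans

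Points are proposed at rate $\lambda$ per unit volume, and each lives for an exponential time of mean 1. When $y$ is proposed, each earlier proposal $x$ that is still alive sends an *arrow* to $y$ with probability $g(y-x)$, independently of the others. A proposal is accepted if it receives no arrow from an accepted point. In a bounded region, the accepted points form a birth death chain whose stationary distribution is the model of Section 2.

The cod of a point consists of that point and all proposals, accepted or not, that can be reached from it along arrows. We work in all of $\mathbb R^d$. For a finite set $A$ present at time 0, let $C_t^A$ be the members of the clans of its points that are alive at time $t$. Then
$$C_t^A=\bigcup_{x\in A}C_t^{x}.\tag{3}$$
This is a Markov process, whose generator is written $\mathcal L$. In state $A$ each point dies at rate 1, and a point is added at $y$ with intensity $\lambda b_A(y)$, where
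$$b_A(y)=1-\prod_{x\in A}(1-g(y-x)).$$
Let $S_k(y)$ be the $k$th elementary symmetric polynomial in the numbers $g(y-x)$, $x\in A$. The Bonferroni inequalities give
$$\max(0,S_2-S_3)\le S_1-b_A\le S_2.\tag{4}$$

Write $C_t=C_t^{0}$ and $m(t)=\mathbb E\#C_t$. The size $\#C_t$ is dominated by a Yule process, so Dynkin's formula applies to functions bounded by a power of it. For example, $m'=-m+\lambda\mathbb E\int b_{C_t}\le(\lambda-1)m$. By (3), $m(s+t)\le m(s)m(t)$. The expected size of the cod is $\int_0^\infty m(t)\,dt$, so it is finite as soon as $m(T)<1$ for some $T$.

There are two natural critical values:
$$\lambda_c=\sup\{\lambda:\text{the cod has finite expected size}\},$$
$$\lambda_s=\inf\{\lambda:\text{the cod is infinite with positive probability}\}.$$
The cod grows with $\lambda$, and $1\le\lambda_c\le\lambda_s$. The theorem in [17] concerns $\lambda_c$, and the simulations there concern $\lambda_s$. The estimates below apply to both.

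## 4 Bounding the transition from both sides

Throughout, $K$ denotes an absolute constant that may change from line to line. In particular it does not depend on $d$ or $g$. Write $\langle f,h\rangle=\int fh$.

**Theorem 1.** *Let $d\ge3$, and let $g$ be any blocking function, scaled so that $V=1$. Put*
$$\Theta=\sum_{n\ge3}\theta_n,\qquad \sigma=\sum_{n\ge3}\sigma_n,\qquad E_1=\sum_{n\ge3}\sigma_n\min(1,n\sigma),\qquad E_2=\int(g+g_2)\,g_2^2.$$
*Then*
$$1+\tfrac12\Theta-K(E_1+E_2)\le\lambda_c\le\lambda_s\le1+\min\{\Theta,\ \tfrac12\Theta+KE_1\}.$$

**Theorem 2.** *For the Strauss process in the plane, with $V=\varepsilon\pi R^2$, both $\lambda_cV$ and $\lambda_sV$ are equal to*
$$1+\varepsilon\log(1/\varepsilon)+O\big(\varepsilon\log\log(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

The two sides of Theorem 1 match when $E_1+E_2=o(\Theta)$. Section 5 shows that this holds for hard cores in any norm as $d\to\infty$, and for the Strauss process in any $d\ge3$ as $\varepsilon\to0$.

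The proofs rest on six lemmas. The first gives the explicit upper bound, by the method of [12, 15].

**Lemma 1.** *If $d\ge3$ and $\lambda>1+\Theta$, the cod is infinite with probability at least $(\lambda-1-\Theta)/(2\lambda)$.*

*Proof.* Give the initial point weight $w=1$. Give each new member of the cod $1/\lambda$ times the total weight of the members that send it an arrow. Summing over living members, let
$$W=\sum w(x),\qquad D=\sum w(x)^2,\qquad Q_f=\sum_{x\ne x'}w(x)w(x')f(x-x').$$
For bounded even $f$, the generator of the weighted process gives
$$\mathcal LW=0,\qquad\mathcal LD=-D+\lambda^{-1}(D+Q_{g_2}),\qquad\mathcal LQ_f=2Q_{g*f-f}+2\langle f,g\rangle D.$$
Put $c=(\lambda-1-\Theta)/2$ and $q=c+\frac12\sum_{n\ge2}g_n$. Then $g*q-q=-g_2/2$ and $2\langle q,g\rangle=\lambda-1$, so $\mathcal L(\lambda D+Q_q)=0$. Also $\lambda D+Q_q\ge cW^2$.

Stopped at the $n$th event, $W$ is therefore a martingale with second moment at most $\lambda/c$. Letting $n\to\infty$ gives $\mathbb EW_t=1$ and $\mathbb EW_t^2\le\lambda/c$. By Cauchy–Schwarz, $\mathbb P(C_t\ne\emptyset)\ge c/\lambda$ for all $t$. ∎

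Lemma 1 has $\Theta$ where we want $\Theta/2$, because a point with two parents receives twice the weight. To avoid this loss, we count points exactly during long blocks of time and add weights only between blocks.

For a block length $T$, put $\rho=T/(T+1)$ and
$$\Gamma=\sum_{n\ge1}\rho^ng_n,\quad\Theta_T=\sum_{n\ge3}\rho^n\theta_n,\quad s_0=\sum_{n\ge3}\rho^n\sigma_n,\quad s_1=\sum_{n\ge3}n\rho^n\sigma_n.$$
Lemmas 2 to 6 hold in every dimension, under the standing assumption
$$T\ge250,\qquad1\le\lambda\le1+1/T,\qquad s_0\le1/T.\tag{5}$$
In particular $m\le e$ on $[0,T]$.

Replacing $b_A$ by $S_1$ turns the cod into a branching random walk. Hence the mean measure of $C_u$ is at most
$$\beta_u=e^{-u}\sum_{n\ge0}\frac{(\lambda u)^n}{n!}g_n.$$
These measures satisfy $\beta_u*\beta_{u'}=\beta_{u+u'}$. The coefficient of $g_n$ in $\beta_u$ is
$$\rho^ne^{(\lambda/\rho-1)u}\,\mathbb P(\mathrm{Poisson}(\lambda u/\rho)=n),$$
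and $\lambda/\rho-1\le3/T$. The Poisson probabilities sum to 1 over $n$ and have integral at most 1 over $u$. So for $u\le2T$ the following hold coefficient by coefficient:
$$\beta_u\le K(g_0+\Gamma),\quad\int_0^{2T}\!\beta_u\,du\le K(g_0+\Gamma),\quad\Gamma*\beta_u\le K\Gamma,\quad g*(g_0+\Gamma)\le2\Gamma.\tag{6}$$

The next lemma shows that $m$ nearly solves a renewal equation. Its kernel is built from
$$\kappa(u)=\lambda e^{-2\lambda u}\sum_{j\ge0}\frac{(2\lambda u)^j}{j!}\theta_{j+3},$$
whose integral over $[0,\infty)$ is $\frac12\sum_{n\ge3}\theta_n$.

**Lemma 2.** *For $t\le T$,*
$$m'(t)=(\lambda-1)m(t)-\int_0^t\lambda e^{2(\lambda-1)u}\kappa(u)\,m(t-u)\,du+r(t),$$
*where $0\le r(t)\le K(s_0s_1+E_2)$.*

*Proof.* Begin with pairs. For bounded $f$ let $H_f(A)=\sum_{x\ne x'}f(x-x')$, summed over ordered pairs in $A$. If $f\ge0$ is even, then
$$\mathcal LH_f=2H_{\lambda g*f-f}+2\lambda\langle f,g\rangle\#A-2\lambda J_f,$$
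where
$$J_f(A)=\sum_{x\in A}\int f(y-x)(S_1-b_A)(y)\,dy\ge0.$$
Dynkin's formula, with $f*\beta_{2(t-s)}$ in place of $f$ at time $s$, gives
$$\mathbb EH_f(C_t)=2\lambda\int_0^t\Big[m(t-u)\langle f,g*\beta_{2u}\rangle-\mathbb EJ_{f*\beta_{2u}}(C_{t-u})\Big]du.\tag{7}$$
By (6), for $t\le T$,
$$\mathbb EH_f(C_t)\le K\langle f,\Gamma\rangle.\tag{8}$$
Symmetrizing $f$ shows that (8) does not require $f$ to be even.

Next consider triples. For bounded even $f\ge0$ let
$$\Delta_f(A)=\sum\int f(y-x_1)g(y-x_2)g(y-x_3)\,dy,$$
summed over ordered triples of distinct points of $A$. Apply Dynkin's formula with the summand convolved with $\beta_{t-s}$ in each $x_i$, and bound $b_A$ by $S_1$, so that each birth has a single parent. Deaths, and births whose parent is outside the triple, cancel the time derivative. Only births whose parent belongs to the triple remain. Thus $\mathbb E\Delta_f(C_t)$ is at most
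$$2\lambda\sum\int_0^t\mathbb E\!\!\sum_{x\ne x'\in C_{t-u}}\int(f_1*\beta_u)(y-x)\,(f_2*g*\beta_u)(y-x)\,(f_3*\beta_u)(y-x')\,dy\,du,$$
where the first sum is over the three arrangements $(f_1,f_2,f_3)$ of $(f,g,g)$. By (8),
$$\mathbb E\Delta_f(C_t)\le K\Lambda(f),\qquad\Lambda(f)=\sum\int_0^T\!\!\int(f_1*\beta_u)(f_2*g*\beta_u)(f_3*\Gamma*\beta_u)\,dy\,du.\tag{9}$$

Now $m'=(\lambda-1)m-\lambda\mathbb E\int(S_1-b_{C_t})$ and $\int S_2=H_{g_2}/2$. Using (7) with $f=g_2$ gives the equation of the lemma, with
$$r(t)=\lambda\mathbb E\int(S_2-S_1+b_{C_t})+\lambda^2\int_0^t\mathbb EJ_{g_2*\beta_{2u}}(C_{t-u})\,du.$$
By (4) both terms are nonnegative, and the first is at most $\lambda\mathbb E\Delta_g(C_t)/6\le K\Lambda(\Gamma)$.

For the second term, (4) gives $J_f\le H_{(fg)*g}+\Delta_f/2$. So for all $s\le T$,
$$\mathbb EJ_f(C_s)\le K\int fg\,(g*\Gamma)+K\Lambda(f).$$
The right side is linear and increasing in $f$, and $\int_0^Tg_2*\beta_{2u}\,du\le Kg*\Gamma\le 2K\Gamma$. Moreover $\int g(g*\Gamma)^2\le K\Lambda(\Gamma)$, as is seen by using $\beta_u\ge e^{-u}g_0$ in the arrangement $(g,\Gamma,g)$. Hence $r(t)\le K\Lambda(\Gamma)$.

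It remains to bound $\Lambda(\Gamma)$. Call the three factors in (9) $h_1,h_2,h_3$. The factor $h_3$ is a series in the $g_n$ with $n\ge2$. By (6), its terms with $n\ge3$ sum to at most $Ks_0$ pointwise if $f_3=g$, and to at most $Ks_1$ if $f_3=\Gamma$. On the other hand,
$$\int_0^T\!\!\int h_1h_2\,dy\,du\le K(f_1*f_2*\Gamma)(0),$$
which is at most $Ks_1$ if $f_3=g$ and at most $Ks_0$ if $f_3=\Gamma$. These terms therefore contribute at most $Ks_0s_1$.

The coefficient of $g_2$ in $h_3$ is at most $e^{-u}$, while $h_1\le K\Gamma$ and $h_2\le Kg*\Gamma$. So the remaining contribution is at most
$$K\sum_{i\ge1,\ j\ge2}\rho^{i+j}\int g_ig_jg_2.$$
The integral is at most $\sigma_j\sigma_{i+2}$ when $j\ge3$, and at most $\sigma_i\sigma_4$ when $j=2$ and $i\ge3$. The two remaining integrals add up to $E_2$. The total is at most $K(s_0^2+E_2)$, and $s_0\le s_1$. ∎

Whether the cod grows or shrinks over one block is now decided by
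$$\delta=\lambda-1-\Theta_T/2.$$
Note that $|\delta|T\le1$ by (5).

**Lemma 3.** *There is an absolute constant $K_1$ with the following properties.*

(a) *If $\delta\le-K_1(s_1/T+E_2)$, the cod has finite expected size.*

(b) *If $\delta\ge K_1s_1/T$, then $1/m(T)\le1-\delta T/4$.*

*Proof.* Let $Y$ be Poisson with mean $2\lambda T$, and put $p_n=\mathbb P(Y>n-3)$. Then
$$\int_0^T\kappa=\frac12\sum_{n\ge3}\theta_np_n,\qquad\int_0^Tu\kappa(u)\,du\le\sum_{n\ge3}n\theta_np_n.$$
Markov's inequality for $\rho^{-Y}$ gives $p_n\le K\rho^n$. Chebyshev's inequality gives $1-p_n\le4/T$ for $n\le T$. Together these imply $|p_n-\rho^n|\le Kn\rho^n/T$ for all $n\ge3$. Hence
$$\Big|\int_0^T\kappa-\frac{\Theta_T}2\Big|\le\frac{Ks_1}T,\qquad\int_0^T(1+u)\kappa(u)\,du\le Ks_1.\tag{10}$$

For (a), use $m(t-u)\ge e^{-(\lambda-1)u}m(t)$ and $m\le e$ in Lemma 2. This gives
$$m'(t)\le\delta m(t)+e\int_t^T\kappa+K(s_1/T+E_2).$$
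Since $-1\le\delta T\le0$, integration and (10) yield
$$m(T)\le e^{\delta T}+K(s_1+TE_2)\le1+\delta T/2+K(s_1+TE_2).$$
This is less than 1 if $K_1$ is large enough.

For (b), note that $\lambda e^{2(\lambda-1)u}\le1+K(1+u)/T$ on $[0,T]$. By (10), if $K_1$ is large enough,
$$\int_0^T\lambda e^{2(\lambda-1)u}\kappa(u)\,du\le\Theta_T/2+Ks_1/T\le\lambda-1-\delta/2.$$
The derivative $m'$ is continuous and $m'(0)=\lambda-1>0$. As long as $m$ has been increasing, Lemma 2 gives $m'\ge\delta m/2>0$. So $m'$ has no first zero in $[0,T]$, and $1/m(T)\le e^{-\delta T/2}\le1-\delta T/4$. ∎

Growth over one block does not yet give survival, since the clans of different points may overlap. The next lemma limits this effect. Let $\tau$ be the mean measure of $C_T$. It is symmetric, has mass $M=m(T)$, and satisfies $\tau\le\beta_T$. Put $F=g*\Gamma$.

**Lemma 4.** *Let $x\ne x'$. Then $\mathbb E\#(C_T^x\cap C_T^{x'})\le KF(x-x')$. Moreover, if $0\le\varphi(y,y')\le f(y-y')$, where $f$ is bounded and $f(0)=0$, then*
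$$\mathbb E\sum_{y\in C_T^x,\ y'\in C_T^{x'}}\varphi(y,y')\le\iint\varphi(x+z,x'+z')\,\tau(dz)\tau(dz')+KF(x-x')\langle f,\Gamma\rangle.$$

*Proof.* Write $A_s=C_s^x$ and $A'_s=C_s^{x'}$, and put
$$j(s)=\mathbb E\#(A_s\cap A_s'),\qquad h(s)=\mathbb E\sum_{y\in A_s\setminus A'_s,\ y'\in A'_s\setminus A_s}g_2(y-y').$$
A point enters either of the two set differences only through an arrow from that same difference, and no event changes both differences. Dynkin's formula therefore gives $h(s)\le(g_2*\beta_{2s})(x-x')$, and so $\int_0^Th\le KF(x-x')$.

To join both clans, a proposal needs an arrow from the intersection, or one arrow from each difference. Such joint births occur at expected rate at most $\lambda(j+h)$. Thus $j'\le(\lambda-1)j+\lambda h$ with $j(0)=0$, and $j(s)\le KF(x-x')$ on $[0,T]$. This proves the first claim.

Let $\tau_t^A$ be the mean measure of $C_t^A$, and put $u_t(A,A')=\iint\varphi\,d\tau_t^A\,d\tau_t^{A'}$. This function solves the backward equation for two independent clans. The generator of $(A_s,A_s')$ differs from the independent one only through joint births and deaths of common points. Each such event, at a location $z$, contributes its rate times a mixed difference of the form
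$$\iint\varphi\ d\big(\tau_t^{B\cup\{z\}}-\tau_t^B\big)\,d\big(\tau_t^{B'\cup\{z\}}-\tau_t^{B'}\big).$$
By (3), $0\le\tau_t^{B\cup\{z\}}-\tau_t^B\le\tau_t^{z}$. So the mixed difference is at most $\int f\,d\beta_{2t}$. Dynkin's formula for $u_{T-s}(A_s,A'_s)$ now gives
$$\mathbb Eu_0(A_T,A'_T)-u_T(\{x\},\{x'\})\le\int_0^T\big[(\lambda+1)j(s)+\lambda h(s)\big]\Big(\int f\,d\beta_{2(T-s)}\Big)ds.$$
Since $f(0)=0$, (6) bounds both the supremum and the time integral of the last factor by $K\langle f,\Gamma\rangle$. Use the integral with $j$ and the supremum with $h$. ∎

The blocks can now be joined. In the plane the weights will need a small random drift, so we allow for one. Suppose $M\ge1$. For $|v|\le1$ define the probability measure
$$\tau^{(v)}(dz)=M^{-1}(1+v\operatorname{sgn}z_1)\,\tau(dz),$$
where $z_1$ is the first coordinate and $\operatorname{sgn}0=0$. Let $(v_k)_{k\ge0}$ be a random sequence in $[-\bar v,\bar v]$, with $\bar v\le1$, and let $(v'_k)$ be an independent copy. Both are independent of the cod. Given these sequences, let $\pi_k$ be the law of the difference of independent draws from $\tau^{(v_k)}$ and $\tau^{(v'_k)}$.

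Finally, put $G=g*\Gamma*\Gamma$. Since $\sigma_n$ is nonincreasing,
$$\sup G\le Ks_1,\qquad\int G=T^2,\qquad T^2\sigma_{\lceil T\rceil}\le Ks_1.\tag{11}$$

**Lemma 5.** *Suppose $M\ge1$, and that numbers $\eta_n$ satisfy*
$$\mathbb E\Big[\int G\,d(\pi_j*\cdots*\pi_{j+n-1})\ \Big|\ v_i,v_i',\ i<j\Big]\le\eta_n\qquad\text{for all }j,n\ge0,$$
*where the empty convolution is $g_0$. Put $\eta=\sum_n\eta_n$. There is an absolute constant $K_2$ such that if*
$$(1+\bar v^2)/M+K_2\eta<1,\tag{12}$$
*then the cod is infinite with positive probability.*

*Proof.* Define weights on $C_{kT}$ by $w_0(0)=1$ and
$$w_{k+1}(y)=M^{-1}\sum_{x\in C_{kT}}w_k(x)\big(1+v_k\operatorname{sgn}(y-x)_1\big)\mathbf 1(x\leadsto y).$$
Here $x\leadsto y$ means that $y=x$, or that $y$ can be reached from $x$ along arrows drawn after time $kT$. Define $w'_k$ in the same way, from the same cod and the sequence $v'$.

Conditionally on the two sequences, let $D_k$ be the mean of $\sum_xw_k(x)w'_k(x)$. Let $P_k$ be the measure for which $\int f\,dP_k$ is the conditional mean of $\sum_{x\ne x'}w_k(x)w'_k(x')f(x-x')$, and put $N_k=\int F\,dP_k$. These quantities depend only on $v_i,v'_i$ for $i<k$.

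Separate the pairs of ancestors $x,x'\in C_{kT}$ according to whether $x=x'$. Use the symmetry of $\tau$ and (8) when they are equal, and Lemma 4 when they are not. The result is
$$D_{k+1}\le\frac{1+\bar v^2}MD_k+KN_k,\qquad P_{k+1}\le P_k*\pi_k+K(D_k+N_k)\Gamma.$$
Since $P_0=0$,
$$P_k\le K\sum_{j<k}(D_j+N_j)\ \Gamma*\pi_{j+1}*\cdots*\pi_{k-1}.\tag{13}$$

Fix $n$, and consider the finite sums $\bar D=\sum_{k\le n}\mathbb ED_k$ and $\bar N=\sum_{k\le n}\mathbb EN_k$. Integrating $F$ against (13) gives $\bar N\le K\eta(\bar D+\bar N)$. Together with the recursion for $D_k$, this gives
$$\bar D+\bar N\le1+\big[(1+\bar v^2)/M+K_2\eta\big](\bar D+\bar N).$$
Under (12), $\bar D+\bar N$ is therefore bounded uniformly in $n$.

Let $W_k$ be the total weight $\sum_xw_k(x)$, averaged over $v$ with the cod held fixed. Then $\mathbb EW_k=1$ and $\mathbb EW_k^2=\mathbb E[D_k+P_k(\mathbb R^d)]$. The latter is bounded in $k$ by (13), because $\int\Gamma=T$. So $\mathbb P(C_{kT}\ne\emptyset)\ge1/\mathbb EW_k^2$ stays bounded away from zero. ∎

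The last lemma supplies the decay needed to sum the $\eta_n$.

**Lemma 6.** *Suppose $M\ge1$. Each $\pi_k$ is at least $\nu_k/2$ for some probability density $\nu_k\le K\sigma_{\lceil T\rceil}$. A convolution of $n\ge1$ of the $\pi_k$ is the sum of a measure of mass $2^{-n}$ and a measure with density at most $K\sigma_{\lceil T\rceil}n^{-\min(d,3)/2}$.*

*Proof.* We have $\pi_k\le4\beta_{2T}$. By Chebyshev's inequality, the terms $g_i$ of $4\beta_{2T}$ with $i<T$ have total mass at most $16e^2/T<1/2$. The other terms have total density at most $4e^2\sigma_{\lceil T\rceil}$. Hence a part of $\pi_k$ of mass at least $1/2$ obeys this density bound, which proves the first claim.

Write each $\pi_k$ as an equal mixture of $\nu_k$ and another probability measure. In a convolution of $n$ of them, the number $B$ of factors $\nu_k$ is binomial with parameters $n$ and $1/2$. The case $B=0$ has mass $2^{-n}$. When $B\ge1$, (2) bounds the density by $K\sigma_{\lceil T\rceil}\min(1,(e/B)^{d/2})$. Averaging over $B$, with $\mathbb P(B<n/4)\le e^{-n/8}$, finishes the proof. ∎

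The two theorems follow by choosing $T$.

*Proof of Theorem 1.* Lemma 1 gives $1\le\lambda_c\le\lambda_s\le1+\Theta$. Let $c_0$ be a small absolute constant. If $E_1>c_0\sigma$, then $\Theta<E_1/c_0$, and these bounds already imply the theorem.

So suppose $E_1\le c_0\sigma$. Since $E_1\ge\sigma\min(1,\sigma)$, we have $\sigma\le c_0$. Take $T=1/\sigma$. Then $T\ge250$ and $s_0\le1/T$. The inequalities $n\rho^n\le\min(n,T)$ and $1-\rho^n\le\min(1,n/T)$ give
$$s_1/T\le E_1,\qquad0\le\Theta-\Theta_T\le E_1.$$

For the lower bound, let $\lambda=1+\Theta/2-(K_1+1)(E_1+E_2)$. If $\lambda<1$ there is nothing to prove. Otherwise (5) holds and Lemma 3(a) applies.

For the upper bound, let $\lambda=1+\Theta/2+K_3E_1$, where $K_3\ge K_1$ is a large absolute constant, and take $c_0\le1/(2K_3)$. Then (5) holds and $\delta T\ge K_3s_1$. Lemma 3(b) gives $1/M\le1-K_3s_1/4$. Use Lemma 5 with no drift. By Lemma 6 and (11), we may take $\eta_n=Ks_1(n+1)^{-3/2}$, so $\eta\le Ks_1$. Condition (12) holds once $K_3$ is large enough. ∎

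*Proof of Theorem 2.* After scaling, $\varepsilon\pi R^2=1$ and $g$ is the uniform density on the disk of radius $R$. Its Fourier transform is $2J_1(R|\xi|)/(R|\xi|)=1-R^2|\xi|^2/8+O(R^4|\xi|^4)$, where $J_1$ is the Bessel function. Fourier inversion and Laplace's method give
$$\sigma_n=\theta_n=\varepsilon\big(2/n+O(n^{-2})\big).$$
Take $T=1/(3\varepsilon\log(1/\varepsilon))$. Then
$$s_0=\Theta_T=2\varepsilon\log T+O(\varepsilon),\qquad s_1\le K\varepsilon T,\qquad E_2\le2\varepsilon^2.$$
For small $\varepsilon$, (5) holds at all the values of $\lambda$ used below. Lemma 3(a) gives $\lambda_c\ge1+\varepsilon\log T-K\varepsilon$, which is the required lower bound.

For the upper bound, choose $\lambda$ so that $\delta=K_4\varepsilon\log\log(1/\varepsilon)$, with $K_4$ large. Lemma 3(b) gives $1/M\le1-\delta T/4$. We first estimate the integral in Lemma 5 for fixed drifts.

Put $L=R\sqrt T$. Since $\pi_k\le4\beta_{2T}$, both $\pi_k$ and the density $\nu_k$ of Lemma 6 have second moment at most $KL^2$. Also $\nu_k\le K\varepsilon/T\le K/L^2$. So $\nu_k$ puts mass at least $1/2$ on a disk of radius $KL$ about the origin, and at most $1/4$ on the part of that disk where $|z_1|\le cL$, for a small absolute $c>0$. Applying this with zero drift shows that
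$$a=M^{-1}\int|z_1|\,\tau(dz)\ge L/K.$$
For general drifts, the first coordinate under $\pi_k$ has mean $a(v_k-v'_k)$.

Let $n\ge2$, and let $X$ be a sum of independent steps with laws $\pi_j,\dots,\pi_{j+n-1}$. Put $Z=\sum_{i=j}^{j+n-1}(v_i-v_i')$, so that $\mathbb EX_1=aZ$. Lemma 6 and (11) give $\mathbb EG(X)\le K\varepsilon T/n$.

To improve this when $Z$ is large, write $X=X'+X''$, where $X'$ is the sum of the first $\lfloor n/2\rfloor$ steps. At least one of
$$|X'_1-\mathbb EX'_1|,\qquad|X''_1-\mathbb EX''_1|,\qquad|X_1|$$
is at least $a|Z|/3$. The first of these events has probability at most $Kn/Z^2$, and Lemma 6 gives $\mathbb E[G(X)\mid X']\le K\varepsilon T/n$. The second event is treated in the same way. For the third, $\int|x|^2G\le KT^2L^2$, so the integral of $G$ over $\{|x_1|\ge a|Z|/3\}$ is at most $KT^2/Z^2$. Apply Lemma 6 to $X$ and this part of $G$. Altogether,
$$\mathbb EG(X)\le K\varepsilon T\Big[2^{-n}+\frac1n\min\Big(1,\frac n{Z^2}\Big)\Big].\tag{14}$$

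Now choose the drift. Let $\bar v=\sqrt{\varepsilon T}$, let the $\xi_{l,i}$ be independent and uniform on $[-1,1]$, and set
$$v_k=\frac{\bar v}7\sum_{l\ge0}2^{-l/4}\,\xi_{l,\lfloor k/2^l\rfloor}.$$
Then $|v_k|\le\bar v$. The interval $\{j,\dots,j+n-1\}$ contains a complete dyadic block of some length $2^l>n/4$. The variable $\xi$ of that block does not appear in any $v_i$ with $i<j$, and its coefficient in $Z$ is at least $\bar vn^{3/4}/K$. Given all the other variables, $Z$ therefore has density at most $K/(\bar vn^{3/4})$. Since $\int\min(1,n/z^2)\,dz=4\sqrt n$, (14) allows the choice
$$\eta_n=K\varepsilon T\Big[2^{-n}+\frac1n\min\Big(1,\frac1{\bar vn^{1/4}}\Big)\Big]\qquad(n\ge2).$$
By (11) we may take $\eta_0=\eta_1=K\varepsilon T$. Hence
$$\bar v^2+K_2\eta\le K\varepsilon T\log(2/\bar v)\le K\varepsilon T\log\log(1/\varepsilon).$$
This is less than $\delta T/4$ if $K_4$ is large enough, so (12) holds. Thus $\lambda_s\le1+\varepsilon\log T+K\varepsilon\log\log(1/\varepsilon)$. ∎

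## 5 Results for particular interactions

In this section $\lambda_*$ stands for either $\lambda_c$ or $\lambda_s$, and $\theta_n^\circ$ is the value of $\theta_n$ for the Euclidean hard core gas in dimension $d$. We start with that gas.

**Corollary 1.** *For the Euclidean hard core gas, as $d\to\infty$,*
$$\lambda_*V=1+\tfrac12\theta_3^\circ+\tfrac12\theta_4^\circ+O\big((\theta_3^\circ)^2\big),$$
*where*
$$\theta_3^\circ\sim\sqrt{\frac{27}{2\pi d}}\Big(\frac34\Big)^{d/2},\qquad\theta_4^\circ\sim\sqrt{\frac{32}{3\pi d}}\Big(\frac{16}{27}\Big)^{d/2}.$$

*Proof.* The integrals involved are the classical ones behind the third and fourth virial coefficients. Let $\alpha(r)$ be the value of $g_2$ at distance $rR$. It is twice the chance that the first coordinate of a uniform point of the unit ball exceeds $r/2$. We have $\alpha(r)\le(1-r^2/4)^{d/2}$, and uniformly on compact subsets of $(0,2)$,
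$$\alpha(r)\sim\frac{4(1-r^2/4)^{(d+1)/2}}{r\sqrt{2\pi d}}.$$
Now $\theta_3^\circ=d\int_0^1\alpha\, r^{d-1}dr$ and $\theta_4^\circ=d\int_0^2\alpha^2r^{d-1}dr$. Laplace's method, at $r=1$ and $r=2/\sqrt3$ respectively, gives the stated asymptotics. In the same way,
$$\int gg_2^2=d\int_0^1\alpha^2r^{d-1}dr\sim\tfrac43(\theta_3^\circ)^2,\qquad\int g_2^3=O\big(d\,(27/64)^{d/2}\big).$$
So $E_2=O((\theta_3^\circ)^2)$. By (2),
$$\sum_{n\ge5}n\theta_n^\circ=O\big((125/256)^{d/2}\big)=o\big((\theta_3^\circ)^2\big).$$
Hence $E_1\le\sigma\sum_{n\ge3} n\sigma_n=O((\theta_3^\circ)^2)$, and Theorem 1 gives the result. ∎

Since $9/16<16/27$, the error term is exponentially smaller than $\theta_4^\circ$. The true value of $\lambda_*V$ therefore exceeds the area bound (1) by $(1+o(1))\theta_4^\circ/2$. Changing the interaction cannot delay the transition on this scale.

**Corollary 2.** *As $d\to\infty$, uniformly over all blocking functions on $\mathbb R^d$,*
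$$\lambda_sV\le1+\tfrac12\theta_3^\circ+\tfrac12\theta_4^\circ+O\big((\theta_3^\circ)^2\big).$$

*Proof.* The rearrangement inequality of [7] concerns integrals of products of nonnegative functions of linear combinations of the variables. It states that such an integral does not decrease when each function is replaced by its symmetric decreasing rearrangement. So $\sigma_n$ is at most the value at 0 of the $n$-fold convolution of the rearrangement $g^*$.

Now $0\le g^*\le1$, $\int g^*=1$, and convolutions of symmetric decreasing functions are symmetric decreasing. Replacing the factors one at a time by the indicator of the ball of volume 1 can therefore only increase this value. Thus $\sigma_n\le\theta_n^\circ$, and both $\Theta$ and $E_1$ are at most their values for the ball. ∎

The next result treats hard cores in other metrics.

**Corollary 3.** *For the hard core gas in any norm, $\lambda_*V-1=(\frac12+o(1))\Theta$ as $d\to\infty$, uniformly in the norm. For the maximum norm,*
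$$\lambda_*V=1+\frac12\Big[\Big(\frac34\Big)^d+\Big(\frac23\Big)^d+\Big(\frac{115}{192}\Big)^d\Big]+O\Big(\Big(\frac7{12}\Big)^d\Big).$$

*Proof.* Here $g$ is the indicator of a symmetric convex body $B$ of volume 1, so $\sigma_n=\theta_n$. For $x\in B$, the set $B\cap(B+x)$ contains $(x+B)/2$. Hence $\Theta\ge\theta_3\ge2^{-d}$. By (2), $\Theta\to0$ uniformly, and
$$E_1\le30\Theta^2+\sum_{n>30}(e/n)^{d/2}=o(\Theta).$$
Young's inequality with $p_1=p_2=12/7$ and $r=6$ gives $\int g_2^6\le(4\cdot6^6/7^7)^{d/2}\le0.23^{d/2}$. Splitting according to whether $g_2\le s$ shows that $E_2\le s\Theta+2s^{-4}\,0.23^{d/2}$ for every $s\in(0,1)$. So $E_2=o(\Theta)$, and the first claim follows from Theorem 1.

For the maximum norm every integral factors over the coordinates. The values of $\theta_3,\theta_4,\theta_5,\theta_6$ are the $d$th powers of $3/4$, $2/3$, $115/192$ and $11/20$, and $E_2=(7/12)^d+2^{-d}$. Using $\theta_n\le\theta_6$ for $6\le n\le9$ and (2) for $n\ge10$ gives $\sum_{n\ge6}n\theta_n=O((11/20)^d)$. Then $E_1=O((9/16)^d)$, and Theorem 1 gives the expansion. ∎

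Finally, Theorem 1 gives the counterpart of Theorem 2 in higher dimensions.

**Corollary 4.** *For the Strauss process in a fixed dimension $d\ge3$, as $\varepsilon\to0$,*
$$\lambda_*V=1+\frac\varepsilon2\sum_{n\ge3}\theta_n^\circ+\begin{cases}O(\varepsilon^{3/2}),&d=3,\\ O(\varepsilon^2\log(1/\varepsilon)),&d=4,\\ O(\varepsilon^2),&d\ge5.\end{cases}$$

*Proof.* Here $\sigma_n=\theta_n=\varepsilon\theta_n^\circ\le\varepsilon(e/n)^{d/2}$. So $E_1=O\big(\varepsilon\sum_nn^{-d/2}\min(1,n\varepsilon)\big)$, which has the stated order, and $E_2\le2\varepsilon^2$. ∎

## 6 Conclusion

The area term of [17] is the contribution of triangles to a sum over all polygons, each carrying the coefficient one half. For hard spheres in high dimensions the triangles dominate, which is why the area bound is sharp to first order there. For the weakly repulsive Strauss process in $d\ge3$ polygons of every size contribute, and in the plane the long ones dominate. The method needs a small parameter to make its two bounds meet, so it does not improve the known bounds for hard disks.
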